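# On the Existence of Example-Based Abductive Explanations under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-anchored abductive explanation is a provably correct explanation that covers at least $k$ reference instances. We ask which binary classifiers offer such explanations when the instance and the references are drawn independently from the same, arbitrary distribution. We consider classifiers based on $n$ conditions over Boolean, numerical and bounded-arity categorical attributes, with no constraints between distinct attributes. We prove that if $k\ge C\log n$ for a suitable constant $C$, and $m$ references suffice under every distribution, then the classifier is *equivalent to a decision tree* of size $2^{O(\log^6 m\,\log^2 n)}$. Conversely, $2kS$ references suffice for a tree of size $S$. The condition on $k$ is optimal up to a factor $\log\log n$. For every $k=o(\log n/\log\log n)$, we construct random forests that need only polynomially many references and have no equivalent tree of quasi-polynomial size. For fixed $k$, their trees have size $2^{n^{\Omega(1)}}$.

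## 1 Introduction

Work in eXplainable AI (XAI) follows two strategies. One is to use models that can be read directly, such as decision trees. The other is to keep an opaque model, such as a random forest, and to explain its predictions one at a time. The second strategy assumes that good local explanations remain available for models that have no small readable equivalent.

Whether this is true depends on what "good" means. Abductive explanations [Ignatiev *et al.*, 2019] are always correct and always exist, but they may apply to no case that the explainee has met. To address this, Audemard *et al.* [2024] introduced *$k$-anchored* abductive explanations, which must also cover $k$ reference instances known to the explainee. They proved that deciding existence is $\Sigma_2^p$-complete and gave an algorithm for random forests. Their experiments also show an obstacle that no algorithm can remove. On one dataset, with 5% of the instances used as references, 90 of the 100 instances tested had no 1-anchored explanation.

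Which models, then, can be explained in this way from a reasonable number of examples? We adopt the distribution-free viewpoint of PAC learning. The references are earlier cases from the same population as the instance to be explained, and the guarantee must hold for every population.

We show that the answer changes when $k$ is about $\log n$, where $n$ is the number of Boolean conditions. Assume that distinct attributes are unconstrained and that categorical ones have boundedly many values.

- For $k\ge C\log n$, a classifier that can be anchored by quasi-polynomially many references is equivalent, on every instance, to a decision tree of quasi-polynomial size (Theorem 1). This holds whatever the representation of the classifier and needs no complexity assumption. In this regime, correct example-based explanations reach no further than decision trees, up to a quasi-polynomial change of size.
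- For $k=o(\log n/\log\log n)$, they reach strictly further. Some random forests are anchored by polynomially many references under every distribution, yet have no tree of quasi-polynomial size (Theorem 2 and Corollary 2).

Section 3 states the first result and Section 4 presents the steps of its proof. Section 5 gives the separating forests. Full proofs are in the supplementary material that follows the references.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$ and $\log=\log_2$. *Quasi-polynomial* means at most $2^{(\log n)^{O(1)}}$.

Each attribute $a$ has a finite domain with at least two values, and is of one of two kinds.

- An *ordered* attribute comes with the conditions $x_a\le v$, for every value $v$ except the largest. This includes Boolean attributes, and numerical attributes once they are cut at the thresholds used by the model.
- A *categorical* attribute comes with the one-hot conditions $x_a=v$.

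Let $n\ge2$ be the total number of conditions. Let $q$ be the size of the largest categorical domain, with $q=2$ if there is none. Thus $q\le n$. The domain theory links only conditions on the same attribute, so the set $\boldsymbol X$ of instances is the product of the domains. A classifier is a mapping $f:\boldsymbol X\to\{0,1\}$.

A *literal* is a condition or its negation, and a *term* is a conjunction of literals. The instances covered by a satisfiable term form a *box*. This is a product of nonempty *sides*, which are intervals for ordered attributes and arbitrary sets for categorical ones. An attribute is *free* in a box if its side has at least two values. We write $Q\wedge t$ for the part of the box $Q$ covered by $t$.

A box is *pure* if $f$ is constant on it. The *hull* of some instances is the smallest box containing them. They are *compatible* if their hull is pure.

**Definition 1** ([Audemard *et al.*, 2024]). *An* abductive explanation *for $x$ is a term that covers $x$ and whose box is pure. Given labelled reference instances, it is* $k$-anchored *if it covers at least $k$ references labelled $f(x)$ and no reference with the other label.*

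Decision trees test conditions, and a random forest takes a majority vote among trees. $\mathrm{DT}(f)$ is the least number of leaves of a tree equivalent to $f$.

The *rank* [Ehrenfeucht and Haussler, 1989] of a leaf is $0$. A node whose children have ranks $\rho_0,\rho_1$ has rank $\max(\rho_0,\rho_1)$ if they differ, and $\rho_0+1$ otherwise. A tree of rank $\rho$ that repeats no condition along a path has at most $(n+1)^\rho$ leaves. To see this, mark at each node an edge to a child of smaller rank. A path is determined by the positions of its at most $\rho$ marked edges.

## 3 Anchoring and Decision Tree Size

**Anchoring numbers** Draw an instance $x$ and $m$ references independently from a distribution $\mu$ on $\boldsymbol X$. Label the references by $f$ and count them with multiplicity. Then $x$ has a $k$-anchored abductive explanation exactly when $x$ and some $k$ references are compatible. We say in this case that $x$ is *$k$-anchored*.

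**Definition 2.** *For $k\ge1$, the* anchoring number *$A_k(f)$ is the least $m$ such that, for every $\mu$, the instance $x$ is $k$-anchored with probability at least $1/2$.*

These conventions are the most favourable to anchoring. If some labels disagree with $f$, or repeated references count once, a $k$-anchored explanation still makes $x$ compatible with $k$ references. Theorem 1 below therefore applies to those variants too.

**Example 1.** *Let $f=(x_1\wedge x_2)\vee\dots\vee(x_{2p-1}\wedge x_{2p})$. For $p=2$, the negative instance $1010$ is compatible with $1000$, as the explanation $\overline{x_2}\wedge\overline{x_4}$ shows. It is not compatible with the negative instance $0110$, because their hull contains $1110$.*

*In general, the $2^p$ instances with exactly one true variable in each pair are pairwise incompatible. The uniform distribution on them gives $A_k(f)\ge2^{p-1}$.*

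Small trees are easy to anchor.

**Proposition 1.** *Let $f$ be a tree with $S$ leaves. For all $\mu$, $k$ and $m$, the path followed by $x$ is a $k$-anchored abductive explanation with probability at least $1-kS/(m+1)$. Hence $A_k(f)\le 2k\,\mathrm{DT}(f)$.*

**A converse** Anchoring only asks that $k+1$ instances share an explanation, and that explanation may cover almost nothing else. Nevertheless, it determines the global structure of the classifier.

**Theorem 1.** *Let $k\ge40q\log n$ and $m\ge2$. Suppose that, under every distribution, $m$ references $k$-anchor a random instance with probability at least $1/m$. Then $f$ is equivalent to a decision tree of rank $O(q^4\log^6m\,\log n)$, and*

$$\mathrm{DT}(f)\le 2^{O(q^4\log^6m\,\log^2n)}.$$

*The implied constants are absolute. In particular, the bounds hold for $m=A_k(f)$.*

Together with Proposition 1, this gives a characterization.

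**Corollary 1.** *Consider a family of classifiers with $q$ bounded, and let $k=k(n)\ge40q\log n$ be quasi-polynomial. Then $A_k(f)$ is quasi-polynomial if and only if $\mathrm{DT}(f)$ is quasi-polynomial.*

Anchoring thus improves itself. If quasi-polynomially many references provide $40q\log n$ anchors with probability $1/2$ under every distribution, then $(k'/\varepsilon)\,2^{(\log n)^{O(1)}}$ references provide any number $k'$ of anchors with probability $1-\varepsilon$. These explanations are the paths of one tree, which depends on neither the distribution nor the references.

"Quasi-polynomial" cannot be replaced by "polynomial". Jukna *et al.* [1999] give Boolean functions such that $f$ and $\neg f$ have DNF formulae with $S$ terms in total, while $\mathrm{DT}(f)=2^{\Omega(\log^2S)}$. The proof of Proposition 1 gives $A_k(f)\le2kS$ for these functions.

## 4 Deriving a Decision Tree from Anchors

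In this section we assume the hypothesis of Theorem 1 and set

$$r=k+1,\qquad L=\lceil\log m\rceil,\qquad c=2qL.$$

A literal is *pointed*, with *target* $v$, if it has the form $x_a\le v$ or $x_a\ge v$ for an ordered attribute, or $x_a=v$ for a categorical one. There are at most $2n$ pointed literals. To *apply* such a literal to an instance is to leave the instance unchanged if it satisfies the literal, and to set $x_a$ to $v$ otherwise.

For a set $t$ of pointed literals on distinct attributes, $x[t]$ is the result of applying them all to $x$. Checking each attribute separately gives:

$$\text{if } y \text{ satisfies } t, \text{ then } x[t] \text{ lies in the hull of } x \text{ and } y.\tag{1}$$

A *patch* is a nonempty set of at most $c$ pointed literals on distinct attributes. The first step shows that every box contains a region with a short explanation.

**Proposition 2.** *For every impure box $Q$ there is a patch $t$ such that $Q\wedge t$ is pure, and each literal of $t$ reduces the side of a free attribute of $Q$ to its target value.*

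This alone does not give a small tree: the classifier of Example 1 has such patches of size at most two. The second step identifies the remaining obstruction. A *selection* from a family of patches is a set formed by choosing one literal in each patch.

**Definition 3.** *Let $b\in\{0,1\}$. Let $\mathcal T$ be a family of patches that use pairwise disjoint sets of attributes, all free in the box $Q$. The family is* $b$-shattered in $Q$ *if, for every selection $J$, some $x\in Q$ satisfies $J$ and has*

$$f(x)=b\quad\text{and}\quad f(x[t])\ne b\ \text{ for all } t\in\mathcal T.$$

*By convention, the empty family is always $b$-shattered. A family is* shattered *if it is $b$-shattered in $\boldsymbol X$ for some $b$.*

**Example 2** (Example 1 cont'd). *The $p$ patches $\{x_{2i-1},x_{2i}\}$ are $0$-shattered. The witnesses are the $2^p$ instances considered above.*

**Proposition 3.** *If no shattered family has $K$ members, then $f$ has a tree of rank at most $1+2c^2K\ln(2n)$ that repeats no condition along a path.*

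In Example 2 the witnesses are pairwise incompatible, because two literals make up a whole patch. In general a patch can have far more than $k$ literals, and the hull of $k+1$ witnesses need not complete any patch.

The third step overcomes this by moving the witnesses. Compatibility of pairs allows us to apply many random literals to a witness without changing its class. We move the instances $x[t]$ of the opposite class along with it. After $c$ rounds, each literal has been drawn with constant probability, and logarithmically many independent outcomes enclose an instance of the opposite class.

**Proposition 4.** *No shattered family has $16000\,c^2L^2$ members.*

Propositions 3 and 4 give a tree of rank at most $1+32000\,c^4L^2\ln(2n)$. With the bound on leaves from Section 2, this proves Theorem 1.

## 5 Random Forests below the Threshold

Let $k\ge1$, $r=k+1$, $j=5r$ and $N\ge k+2$. For every $v\in[N]$ and every tuple $B\in([N]\setminus\{v\})^j$, introduce a Boolean attribute $x_{v,B}$, read as "player $v$ beats team $B$". There are $n=N(N-1)^j$ attributes. Define

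$$T_v=\bigwedge_B x_{v,B}\ \wedge\bigwedge_{(u,B)\,:\,v\text{ occurs in }B}\overline{x_{u,B}},\qquad f_{N,k}=\bigvee_{v\in[N]}T_v.$$

An instance is positive when some player is on the winning side of all of his or her matches. One tree for each $T_v$, together with $N-1$ trees that always vote $1$, gives a random forest with $O(kn)$ nodes.

**Theorem 2.** *For all $k\ge1$ and $N\ge k+2$, the classifier $f=f_{N,k}$ satisfies:*

1. *Covering its negative instances takes at least $2^{N/(5k+5)-1}$ pure boxes. The same lower bound therefore holds for $\mathrm{DT}(f)$.*
2. *$A_k(f)\le n^{O(1+(\log N)/\sqrt k)}$, with an absolute implied constant.*
3. *$A_k(f)\le n^{C_k}$, where $C_k$ depends only on $k$.*

**Corollary 2.** *For every fixed $k$, there are random forests of polynomial size with $A_k(f)=n^{O(1)}$ and $\mathrm{DT}(f)=2^{n^{\Omega(1)}}$. For every $k=o(\log n/\log\log n)$, there are random forests of polynomial size with $A_k(f)=n^{O(1)}$ and $\mathrm{DT}(f)=2^{(\log n)^{\omega(1)}}$.*

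For Boolean attributes, the equivalence of Corollary 1 thus holds at $k=\lceil80\log n\rceil$ and fails for every $k=o(\log n/\log\log n)$.

## 6 Other Related Work

The closest combinatorial notion is $\mathrm{ess}_r(f)$, the largest size of a set of negative instances no $r$ of which are compatible. Hellerstein and Kletenik [2013] introduced it, extending the case $r=2$ of Čepek *et al.* [2012]. They showed that it can fall short of CNF size by a factor $2^{\Theta(n/r)}$. For $r=2$, the gap they report is the cube root of the CNF size. For fixed $r$, the proof of Theorem 2 makes both $\mathrm{ess}_r(f)$ and $\mathrm{ess}_r(\neg f)$ polynomial, while the CNF size is $2^{n^{\Omega(1)}}$. In the other direction, Lemma 1 below gives $A_k(f)\le2k(\mathrm{ess}_{k+1}(f)+\mathrm{ess}_{k+1}(\neg f))$. So for $k\ge80\log n$, Theorem 1 bounds tree size quasi-polynomially in $n$, $k$ and these two quantities.

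Ehrenfeucht and Haussler [1989] derive a quasi-polynomial tree from small DNF formulae for $f$ and $\neg f$. Chattopadhyay *et al.* [2023] derive one from a small randomized tree. Both start from a global representation of $f$, which Theorem 1 does not assume. In XAI, Blanc *et al.* [2021] use implicit surrogate trees to compute approximate explanations under the uniform distribution. Dasgupta *et al.* [2022] study how the faithfulness of local explanations depends on the distribution. Bressan *et al.* [2024] classify the possible rates of approximation by trees.

Several techniques used here are borrowed. Proposition 3 combines the recursion of Ehrenfeucht and Haussler with the counting of shattered sets, as in Pajor's proof of the Sauer–Shelah lemma and its use for partial concepts by Alon *et al.* [2021]. Lemma 3 adapts the coupling method of Marton [1986]. The forest of Section 5 is a team version of the sink function [Chattopadhyay *et al.*, 2019]. The elimination of players in Lemma 5 resembles the clique versus independent set protocol of Yannakakis [1991]. Lemma 6 follows an argument of Holmsen [2020].

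## 7 Conclusion and Perspectives

For unconstrained attributes, with categorical ones of bounded arity, quasi-polynomially many references guarantee $C\log n$ anchors under every distribution exactly when the classifier has a quasi-polynomial decision tree. With $o(\log n/\log\log n)$ anchors, the guarantee extends to random forests that have no such tree.

These results are asymptotic, and we have not optimized the constants or the exponent $6$. They do not rule out good anchoring on a particular dataset. Nor do they concern hand-picked references: for a monotone Boolean classifier, the two extreme instances 1-anchor every instance. It remains open to close the $\log\log n$ gap and to handle domain theories that link distinct attributes.

## References

[Alon *et al.*, 2021] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proc. of FOCS'21*.

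[Audemard *et al.*, 2024] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski. On the computation of example-based abductive explanations for random forests. In *Proc. of IJCAI'24*, pages 3679–3687.

[Blanc *et al.*, 2021] G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. In *Proc. of NeurIPS'21*.

[Bressan *et al.*, 2024] M. Bressan, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. A theory of interpretable approximations. In *Proc. of COLT'24*.

[Čepek *et al.*, 2012] O. Čepek, P. Kučera, and P. Savický. Boolean functions with a simple certificate for CNF complexity. *Discrete Appl. Math.*, 160, 2012.

[Chattopadhyay *et al.*, 2019] A. Chattopadhyay, N. S. Mande, and S. Sherif. The log-approximate-rank conjecture is false. In *Proc. of STOC'19*.

[Chattopadhyay *et al.*, 2023] A. Chattopadhyay, Y. Dahiya, N. S. Mande, J. Radhakrishnan, and S. Sanyal. Randomized versus deterministic decision tree size. In *Proc. of STOC'23*.

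[Dasgupta *et al.*, 2022] S. Dasgupta, N. Frost, and M. Moshkovitz. Framework for evaluating faithfulness of local explanations. In *Proc. of ICML'22*.

[Ehrenfeucht and Haussler, 1989] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 82(3), 1989.

[Hellerstein and Kletenik, 2013] L. Hellerstein and D. Kletenik. On the gap between ess(f) and cnf_size(f). *Discrete Appl. Math.*, 161, 2013.

[Holmsen, 2020] A. F. Holmsen. Large cliques in hypergraphs with forbidden substructures. *Combinatorica*, 40, 2020.

[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proc. of AAAI'19*.

[Jukna *et al.*, 1999] S. Jukna, A. Razborov, P. Savický, and I. Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Comput. Complex.*, 8, 1999.

[Marton, 1986] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32(3), 1986.

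[Yannakakis, 1991] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.

## Supplementary Material: Proofs

### A. Sampling

Lists may contain repetitions, and "$r$ entries" means $r$ distinct positions.

**Proof of Proposition 1.** Among the $m+1$ draws, at most $kS$ reach a leaf that receives at most $k$ draws. By symmetry, $x$ is one of them with probability at most $kS/(m+1)$. ∎

**Lemma 1.** *If every list of more than $M$ instances contains $k+1$ compatible entries, then $A_k(f)\le2M$.*

*Proof.* Among $2M+1$ independent draws, consider those that are not $k$-anchored by the others. They contain no $k+1$ compatible entries, so there are at most $M$ of them. By symmetry, a given draw is among them with probability less than $1/2$. ∎

For the rest of Part A and in Parts B to D, we assume the hypothesis of Theorem 1. Note that $r\ge4q\ln n$ and $r\ge52\ln(2n)$.

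**Lemma 2.** *For every distribution and $2\le s\le r$, $s$ independent draws are compatible with probability at least $m^{-s}$.*

*Proof.* With probability at least $1/m$, the instance is compatible with some $s-1$ references. There are at most $m^{s-1}$ ways to choose them, and all choices succeed with the same probability. ∎

### B. Proof of Proposition 2

Define the *extreme values* of a free attribute of $Q$ as the two ends of its side if it is ordered, and all values of its side if it is categorical. There are at most $q$ of them. For each extreme value $v$, some pointed literal with target $v$ reduces the side to $\{v\}$.

Draw $r$ independent instances of $Q$, giving each free attribute an independent, uniformly chosen extreme value. Call a free attribute *deficient* if one of its extreme values is never drawn. These events are independent, and each has probability at most $qe^{-r/q}$. Since $nq\le n^2\le e^{r/(2q)}$, the probability that at least $c$ attributes are deficient is at most

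$$(nq\,e^{-r/q})^c\le e^{-rc/(2q)}=e^{-rL}<m^{-r}.$$

By Lemma 2, some outcome is compatible and has fewer than $c$ deficient attributes. Let $t$ fix each deficient attribute to its value in the first instance drawn. On every other attribute, the hull of the outcome has the same side as $Q$. Hence $Q\wedge t$ lies in this hull and is pure. Finally, $t$ is nonempty because $Q$ is impure. ∎

### C. Proof of Proposition 3

Let $s_b(Q)\ge1$ be the number of families that are $b$-shattered in $Q$, and let $P(Q)=s_0(Q)s_1(Q)$. Neither factor increases when $Q$ is replaced by a sub-box.

Let $Q$ be impure and take $t$ from Proposition 2. We claim that for some $\ell\in t$,

$$Q\wedge\ell\text{ is pure}\quad\text{or}\quad P(Q\wedge\ell)\le(1-1/c)P(Q).\tag{2}$$

Suppose that all the boxes $Q\wedge\ell$, $\ell\in t$, are impure. Then $w=|t|\ge2$. Let $1-b$ be the class of $Q\wedge t$.

Consider a family $\mathcal T$ that is $b$-shattered in all $w$ boxes. It uses no attribute of $t$, since each such attribute is fixed in one of the boxes. Moreover, $\mathcal T\cup\{t\}$ is $b$-shattered in $Q$. For a selection that picks $\ell\in t$, take a witness $x\in Q\wedge\ell$ for the rest of the selection. If $\mathcal T$ is empty, take any $x\in Q\wedge\ell$ of class $b$. In both cases $x[t]\in Q\wedge t$, so $f(x[t])\ne b$.

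The family $\mathcal T\cup\{t\}$ is shattered in none of the $w$ boxes, because it uses an attribute that is not free there. So a family that is $b$-shattered in exactly $i\ge1$ of the boxes accounts for one family of $Q$ if $i<w$, and for two if $i=w$. In both cases this is at least $i/(w-1)$. Therefore

$$s_b(Q)\ge\frac1{w-1}\sum_{\ell\in t}s_b(Q\wedge\ell).$$

Some $\ell$ thus has $s_b(Q\wedge\ell)\le(1-1/w)s_b(Q)$. Since $w\le c$, this proves (2).

We now show by induction on $|Q|$ that $f$ has a tree on $Q$ of rank at most $R=1+c\ln P(Q)$. If $Q$ is pure, a leaf suffices. Otherwise test the literal $\ell$ given by (2), which splits $Q$ into two smaller boxes. The subtree for $Q\wedge\ell$ has rank at most $R-1$: either it is a leaf, or we use $c\ln(1-1/c)\le-1$. The other subtree has rank at most $R$. So the whole tree has rank at most $R$. Every test splits the current box, so no condition is repeated along a path.

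There are at most $(2n)^c$ patches. Subfamilies of shattered families are shattered, so every shattered family has fewer than $K$ members. Hence $s_b(\boldsymbol X)\le(2n)^{cK}$ for both $b$, and the bound follows. ∎

### D. Proof of Proposition 4

Suppose that $t_1,\dots,t_K$ are $b$-shattered, with $K=16000\,c^2L^2$. Let $\Omega=t_1\times\dots\times t_K$ be the set of selections, and fix a witness $x_J$ for each $J\in\Omega$. The literals of $t_i$ have *index* $i$. All literals of the family concern distinct attributes. So there are at most $n$ of them, and applying one never falsifies another.

A *proposal* is a random set $U$ of literals. Independently for each $i$, it contains at most one literal of $t_i$, and each literal of $t_i$ is chosen with probability $1/(2c)$.

**Lemma 3.** *If $\mathcal A\subseteq\Omega$ has density $\nu>0$, then $\mathbb E\min_{J\in\mathcal A}|U\setminus J|\le\ln(1/\nu)$.*

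*Proof.* We generate $U$ together with a uniform $J\in\mathcal A$, one index at a time. Let $p$ be the law of $J_i$ given $J_1,\dots,J_{i-1}$, and let $w=|t_i|\le c$. Couple $J_i\sim p$ with the choice of $U$ at index $i$ so that, for each $\ell$, both equal $\ell$ with probability $\min(p(\ell),1/(2c))$. Both $U$ and $J$ then have the required laws.

Given the past, $U\setminus J$ contains a literal of index $i$ with probability

$$\sum_{\ell\in t_i}\Big(\frac1{2c}-p(\ell)\Big)_+\le\frac1w\sum_{\ell\in t_i}\Big(\frac12-wp(\ell)\Big)_+\le\sum_{\ell\in t_i}p(\ell)\ln(wp(\ell)).$$

The last step uses $(1/2-u)_+\le u\ln u-u+1$ for $u\ge0$. This holds because the right side is nonnegative and $u\ln u\ge-1/e$.

The final sum is $\ln w$ minus the entropy of $p$. Take expectations and sum over $i$. The chain rule for entropy gives $\mathbb E|U\setminus J|\le\ln|\Omega|-\ln|\mathcal A|$. ∎

For an instance $z$, let $d(z,U)$ be the least number of literals to delete from $U$ so that the remaining set $U'$ makes $z$ and $z[U']$ compatible. Every subset of such a $U'$ has the same property.

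**Lemma 4.** *Let $(z,J)$ be a random pair in which $J$ is uniform on $\Omega$ and $z$ satisfies $J$. If $U$ is an independent proposal, then $\mathbb E\,d(z,U)\le3L$.*

*Proof.* Let $\mathcal A(z)$ be the set of $J'\in\Omega$ such that $z$ and $z[J']$ are compatible, and let $\nu(z)$ be its density. It is positive because $z[J]=z$.

Fix $\eta>0$ and suppose that $\beta=\Pr[\nu(z)\le\eta]$ is positive. Apply Lemma 2 with $s=2$ to the law of $z$ conditioned on this event. It yields an instance $z_0$ with $\nu(z_0)\le\eta$ and

$$\Pr[z\text{ is compatible with }z_0]\ge\beta m^{-2}.$$

Whenever $z$ is compatible with $z_0$, (1) shows that $J\in\mathcal A(z_0)$. As $J$ is uniform, $\beta m^{-2}\le\nu(z_0)\le\eta$.

Thus $\Pr[\nu(z)\le\eta]\le m^2\eta$ for all $\eta$, and

$$\mathbb E\ln\frac1{\nu(z)}\le\int_0^\infty\min(1,m^2e^{-u})\,du=2\ln m+1\le3L.$$

For each $J'\in\mathcal A(z)$ we may keep $U'=U\cap J'$, so $d(z,U)\le|U\setminus J'|$. Lemma 3 completes the proof. ∎

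**Moving the witnesses** Put $\gamma=1/(160cL)$. Choose $J$ uniformly, and start with

$$z^0=x_J,\qquad z^s=x_J[t_s]\quad(s\in[K]).$$

A *run* consists of the following steps, performed for $\tau=1,\dots,c$.

1. Draw a fresh proposal $U_\tau$.
2. For each $s\in\{0,\dots,K\}$, choose by a fixed rule a deletion attaining $d(z^s,U_\tau)$. Let $D^s_\tau$ be the set of indices deleted.
3. Let $F_\tau$ consist of $D^0_\tau$ and of all indices that lie in $D^s_\tau$ for more than $\gamma K$ values $s\in[K]$.
4. Apply to each $z^s$ the literals of $U_\tau$ whose index is outside $D^s_\tau\cup F_\tau$.

No step changes the class of any $z^s$. So $z^0$ keeps class $b$ and the others keep class $1-b$. Each $z^s$ always satisfies $J$, so Lemma 4 gives $\mathbb E|D^s_\tau|\le3L$. Hence $\mathbb E|F_\tau|\le3L+3L/\gamma\le6L/\gamma$.

An index is *frozen* in the run if it belongs to $F=\bigcup_\tau F_\tau$. From now on, fix a value of $J$ for which $\mathbb E[\,|F|\mid J\,]\le6cL/\gamma$. Call a run *regular* if $|F|\le12cL/\gamma$. By Markov's inequality, this has probability at least $1/2$. The *output* of a run is its final $z^0$.

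**Choosing $r$ runs** A literal is *drawn* in a run if it belongs to some $U_\tau$. This has probability $1-(1-1/(2c))^c$, which lies in $[0.39,\,0.5]$.

Take $r$ independent runs. Call an index $i$ *bad* if some literal of $t_i$ is drawn in all the runs, or in fewer than $r/4$ of them. By Hoeffding's inequality, a given literal does this with probability at most

$$2^{-r}+e^{-2(0.14)^2r}\le2e^{-r/26}.$$

The events "$i$ is bad" are independent, and their probabilities sum to at most $2ne^{-r/26}\le e^{-r/52}$. Conditioned on all runs being regular, the probability of at least $80L$ bad indices is therefore at most

$$2^re^{-80Lr/52}<2^{-Lr}\le m^{-r}.$$

Under this conditioning, the outputs are still independent and identically distributed. By Lemma 2, there exist $r$ regular runs with fewer than $80L$ bad indices whose outputs are compatible. Fix such runs, and let $H$ be the hull of their outputs. Every instance of $H$ has class $b$.

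**Finding the opposite class in $H$** We choose $s\in[K]$ such that:

- (a) $s$ is not bad;
- (b) $s$ is frozen in fewer than $r/4$ runs;
- (c) in the first run, no set $D^s_\tau\setminus F_\tau$ contains a bad index.

Condition (a) excludes fewer than $80L$ values. By regularity, (b) excludes at most $48cL/\gamma=7680\,c^2L^2$ values. By the definition of $F_\tau$, (c) excludes at most $80L\cdot c\cdot\gamma K=K/2$ values. The total is less than $K$, so such an $s$ exists.

Let $y$ be the final $z^s$ of the first run, and let $o$ be the output of that run. We show that $y\in H$, one attribute at a time. There is nothing to check where $y$ agrees with $o$.

Any other attribute belongs to a literal $\ell$ of some $t_i$ that was applied to exactly one of $y$ and $o$. In all the runs, this attribute takes only two values: the *old* value, from $x_J$, and the *new* value, from $x_J[\{\ell\}]$.

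*Case 1: $\ell$ was applied to $y$ only.* In step 4, every literal applied to $z^s$ is also applied to $z^0$, because $D^0_\tau\subseteq F_\tau$. So $\ell$ was applied at the start, and $i=s$. By (a) and (b), there is a run in which $\ell$ is drawn and $s$ is not frozen. Its output has the new value, as $y$ does.

*Case 2: $\ell$ was applied to $o$ only.* Then $i\in D^s_\tau\setminus F_\tau$ for some $\tau$, so $i$ is not bad by (c). Hence some run never draws $\ell$. Its output has the old value, as $y$ does.

Thus $y\in H$. But $f(y)=1-b$, a contradiction. ∎

### E. Proofs of Theorem 2 and Corollary 2

**Item 1** A term that covers only negative instances must contradict every $T_v$. One literal contradicts at most $j$ of the $T_v$. So the term has at least $N/j$ literals, and covers at most a fraction $2^{-N/j}$ of $\boldsymbol X$.

Each $T_v$ has at least $N$ literals, so the fraction of positive instances is at most $N2^{-N}\le1/2$. At least $2^{N/j-1}$ boxes are therefore needed.

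**Survivors** Say that $v$ *survives* some instances if each literal of $T_v$ is satisfied by at least one of them. Equivalently, their hull meets $T_v$. So negative instances are incompatible exactly when some player survives them. Two facts follow from the definition of $T_v$.

- (F1) If $v$ survives some instances, then no $x_{v,B}$ equals $0$ in all of them.
- (F2) If $u$ survives some instances and $u$ occurs in $B$, then $x_{v,B}=0$ in at least one of them.

A list $Y$ of negative instances is *scattered* if any $r$ of its entries are incompatible. Let $W(Y)$ be the set of players that survive some $r$ entries of $Y$.

If $|Y|\ge r^2$, then $r$ independent uniform positions are distinct with probability greater than $1/2$. For a scattered list of that length, it follows that

$$\text{some } v\in W(Y)\text{ survives } r\text{ independent draws with probability greater than }\tfrac1{2N}.\tag{3}$$

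**Lemma 5.** *A scattered list has length at most $r^2n\,(2rN)^{\lceil2\sqrt r\ln N\rceil}$.*

*Proof.* Suppose that $|Y|\ge r^2$ and $|W(Y)|\ge2$. We first find a sublist $Y'$ with

$$|Y'|\ge\frac{|Y|}{2rN},\qquad|W(Y')|-1\le\Big(1-\frac1{2\sqrt r}\Big)\big(|W(Y)|-1\big).\tag{4}$$

Take $v$ from (3) and put $V=W(Y)\setminus\{v\}$. A *state of depth $i$* is a set $\mathcal F\subseteq V^j$ whose tuples agree on $i$ designated coordinates, with

$$|\mathcal F|\ge(2jr)^{-i}|V|^{j-i}.$$

An entry $y$ *extends* $\mathcal F$ if there is a state $\mathcal F'\subseteq\mathcal F$ of depth $i+1$ such that $y$ has $x_{v,B}=0$ for all $B\in\mathcal F'$.

Suppose that every state of depth less than $r$ is extended by all but at most a fraction $1/(2rN)$ of the entries. Starting from $V^j$, $r$ independent draws then extend the state one after another with probability at least $1-1/(2N)$. The last state is nonempty, so by (F1) $v$ does not survive these draws. This contradicts (3).

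Hence, for some state $\mathcal F$ of depth $i<r$, the entries that do not extend it form a sublist $Y'$ with $|Y'|\ge|Y|/(2rN)$.

Put $\delta=(2jr)^{-i}$ and $h=j-i\ge4r$. Call $u\in V$ *popular* at one of the $h$ undesignated coordinates if at least $\delta|V|^{h-1}/(2j)$ tuples of $\mathcal F$ have $u$ there. At most $\delta|V|^h/2$ tuples of $\mathcal F$ have an unpopular value at some undesignated coordinate. So at least $\delta|V|^h/2$ tuples have only popular values there. Consequently, at some coordinate the number of popular values is at least

$$(\delta/2)^{1/h}|V|\ge(10r^2)^{-1/4}|V|\ge\frac{|V|}{2\sqrt r}.$$

Here we used $\delta/2\ge(2jr)^{-r}=(10r^2)^{-r}$.

Let $u$ be popular at this coordinate, and suppose that $u$ survives $r$ entries of $Y'$. Consider the tuples $B\in\mathcal F$ that have $u$ at this coordinate. By (F2), one of the $r$ entries has $x_{v,B}=0$ for at least a fraction $1/r$ of them. That is at least $\delta|V|^{h-1}/(2jr)$ tuples, so this entry extends $\mathcal F$, contrary to the choice of $Y'$. Thus none of these popular values lies in $W(Y')\subseteq W(Y)$, which proves (4).

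Sublists of scattered lists are scattered, so we can iterate (4). After at most $\lceil2\sqrt r\ln N\rceil$ steps, either the list has fewer than $r^2$ entries, or its set of survivors is contained in some $\{v\}$. In the second case, each entry falsifies a literal of $T_v$. No literal of $T_v$ is falsified by $r$ entries, since these would have no survivor. The list then has at most $(r-1)n$ entries. In both cases its length is at most $r^2n$, and the bound follows. ∎

**Lemma 6.** *Let $\delta_0=1/(2N)$ and $\delta_{i+1}=\frac12(\delta_i/n)^r$. A scattered list has length less than $r^2/\delta_r$.*

*Proof.* Suppose that $|Y|\ge r^2/\delta_r$, and take $v$ from (3). Assign to each entry a literal of $T_v$ that it falsifies. A *bundle* consists of $r$ entries with the same assigned literal.

For $i=0,\dots,r$, we construct bundles $P_1,\dots,P_i$ such that at least a fraction $\delta_i$ of the tuples $(y^{i+1},\dots,y^r)\in Y^{r-i}$ are *good*. This means that $v$ survives $y^1,\dots,y^r$ for all choices $y^1\in P_1,\dots,y^i\in P_i$. The case $i=0$ is (3).

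For the induction step, some literal is assigned to $y^{i+1}$ in a set of good tuples of density at least $\delta_i/n$. Draw $r$ independent copies of $y^{i+1}$ and one common tail $(y^{i+2},\dots,y^r)$. By convexity, with probability at least $(\delta_i/n)^r=2\delta_{i+1}$, all the copies have that assigned literal and form good tuples with the tail. Two copies share a position with probability at most $r^2/|Y|\le\delta_{i+1}$. Averaging over the copies yields a suitable bundle $P_{i+1}$.

At $i=r$, the player $v$ survives every choice of one entry from each bundle. Since $Y$ is scattered, each $P_i$ has a survivor $u_i$. We have $u_i\ne v$, because the entries of $P_i$ falsify a common literal of $T_v$.

Let $B$ be the tuple $(u_1,\dots,u_r)$ repeated five times. By (F2), each $P_i$ contains an entry with $x_{v,B}=0$. By (F1), $v$ does not survive these entries, a contradiction. ∎

**Items 2 and 3** Among more than $kN$ positive entries, $r$ satisfy the same $T_v$ and are compatible. So if $M$ bounds the length of scattered lists, Lemma 1 gives $A_k(f)\le2(kN+M)$.

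Since $N>r\ge2$, we have $\log n\ge2r\log N$, and both $kN$ and $r^2$ are at most $n$. Lemma 5 then gives

$$\log A_k(f)=O\big(\log n+\sqrt r\log^2N\big)=O\Big(\big(1+\tfrac{\log N}{\sqrt k}\big)\log n\Big),$$

which is item 2. The bound in Lemma 6 is at most a power of $n$ whose exponent depends only on $k$, which gives item 3. ∎

**Proof of Corollary 2.** For fixed $k$ we have $N=n^{\Omega(1)}$, and items 1 and 3 apply.

Now let $k=o(\log n/\log\log n)$, with $n$ large. Since $A_k$ is nondecreasing in $k$, we may increase $k$ so that $k\ge\log n/(\log\log n)^2$. Take $N=\lfloor n^{1/(5k+6)}\rfloor$, and add irrelevant attributes to $f_{N,k}$ until there are $n$. This changes neither compatibility nor tree size.

We have $\log N=\Theta((\log n)/k)$. This is $\omega(\log\log n)$, so $N\ge k+2$ and item 1 gives $\mathrm{DT}(f)=2^{(\log n)^{\omega(1)}}$. It is also $O((\log\log n)^2)=O(\sqrt k)$, so item 2 gives $A_k(f)=n^{O(1)}$. ∎
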